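\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\GG}{\mathbb G}
\newcommand{\UU}{\mathcal U}
\newcommand{\KK}{\mathbf K}
\newcommand{\VV}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rr}{\mathsf r}

\title{\textbf{Minimax estimation of the damping parameter of linear parabolic SPDEs in two space dimensions from one-bit and rounded data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the damping parameter $\alpha\in(0,1)$ of a linear parabolic stochastic partial differential equation (SPDE) on the unit square can be estimated from data of finite precision. The solution is sampled on a grid with $m$ sites and $N=O(m)$ times, and the volatility is unknown. If the values are rounded with a step $q\to0$, the minimax rate is $\sqrt{mN/(1+qm^{\alpha/2})}$. If only the exceedance of one fixed level is recorded, no estimator improves on $\sqrt{m^{1-\alpha/2}N}$, and this rate is attained on the event that the solution crosses the level in the observation window. If $N\asymp m$ and every observation may be compared with its own level, chosen in advance, the minimax rate over $\alpha\in[\underline\alpha,\overline\alpha]\subset(0,1)$ becomes $(mN)^{2/(4+\overline\alpha)}$. This is polynomially faster than with a common level. One estimator, built from level crossings at several scales, attains all three rates. The lower bounds come from a multiscale inequality for the Fisher information of excursion sets.
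\begin{center}\textbf{Keywords and phrases}\end{center}
Damping parameter, excursion sets, high frequency spatio-temporal data, minimax rates, one-bit data, round-off error, stochastic partial differential equations.
\end{abstract}

\section{Introduction}
This paper concerns the SPDE
\begin{equation}\label{spde}
\dd X_t(x)=\bigl\{\theta_2(\pd_1^2+\pd_2^2)+\theta_1\pd_1+\eta_1\pd_2+\theta_0\bigr\}X_t(x)\,\dd t+\sigma\,\dd W^Q_t(x),
\quad (t,x)\in[0,1]\times D,
\end{equation}
on $D=(0,1)^2$ with the Dirichlet boundary condition. The eigenvalues of $Q$ decay like those of the power $-\alpha$ of the Laplacian. The damping parameter $\alpha$ governs the roughness of the solution and enters the normalization of all variation-based estimators of the coefficients.

High frequency inference for parabolic SPDEs was developed by Bibinger and Trabs \cite{BT}, Chong \cite{Ch} and Hildebrandt and Trabs \cite{HT}, among others. Bossert \cite{Bo} estimated $\alpha$ from temporal increments. Tonaki, Kaino and Uchida \cite{TKU} compared squared space-time increments at two scales. With $m$ sites and $N\asymp m$ times, they obtained the rate $\sqrt{mN}$ for $\alpha\in(0,2)$. See \cite{TKU2} for the small noise case.

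All of these works use the exact values of $X$. For $\alpha<1$, neighboring values differ by about $m^{-\alpha/2}$, so a fine grid eventually brings the increments below the resolution of any instrument. Some spatial data, such as maps of ice cover or of the exceedance of a contamination limit, are binary from the outset. Squared increments then no longer measure the right exponent (Remark \ref{rmk1}), and it is not clear how much information on $\alpha$ is left.

Related questions have been studied in other models. Delattre and Jacod \cite{DJ} and Rosenbaum \cite{Ro} treated rounded diffusions. Feuerverger et al.\ \cite{FHW} estimated the fractal index of a Gaussian process from level crossings. De Oliveira \cite{DO} considered clipped Gaussian fields, and Bierm\'e et al.\ \cite{BDDE} studied excursion sets of smooth fields on growing domains. We know of no minimax result for the roughness of a random field observed through its excursion sets on a fixed domain, even at a single time.

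We obtain matching upper and lower bounds for $\alpha\in(0,1)$ with $\sigma$ unknown. In the design $N\asymp m$ of \cite{TKU}, the optimal rates are as follows.
\begin{center}
\begin{tabular}{ll}\hline
Recorded data & Optimal rate\\ \hline
values rounded with step $q\to0$ & $(mN)^{1/2}(1+qm^{\alpha/2})^{-1/2}$\\
one bit, common level (when the level is crossed) & $(mN)^{(4-\alpha)/8}$\\
one bit, best preassigned levels (worst case over $\alpha\le\overline\alpha$) & $(mN)^{2/(4+\overline\alpha)}$\\ \hline
\end{tabular}
\end{center}
The first two results extend to every $N=O(m)$, including $N=1$.

The main point is the lower bound. The likelihood of the data is a probability of a Gaussian rectangle in about $mN$ strongly dependent coordinates. As for independent quantized samples \cite{BHO}, its score is a conditional expectation of the Gaussian score. We split the derivative of the covariance into pieces supported on space-time boxes, and show that a piece is informative only if the field comes close to a threshold in its box.

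For the upper bound we count crossings. The counts contain two families of bias terms. One comes from derivatives of the local time in the level, as in Jaramillo et al.\ \cite{JNP}, and the other from the gradient of the smooth part of the field. We cancel both by combining scales, a device used for rough volatility by Chong et al.\ \cite{CHLRS}. Varying the thresholds of a quantizer is a classical idea, see for instance \cite{PWO}. Here it changes the exponent of the rate.

We do not treat $\alpha\ge1$, the estimation of the coefficients, limit distributions, or thresholds that depend on earlier observations.

Section \ref{sec2} describes the model and the data. Section \ref{sec3} introduces the estimator and gives its rate. Section \ref{sec4} contains the lower bounds. All proofs are collected in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
Put $\varkappa=(\theta_1,\eta_1)/(2\theta_2)$ and $\gamma_0=|\varkappa|^2-\theta_0/\theta_2$. For $l\in\mathbb N^2$, let
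\[
\varphi_l(x)=2\sin(\pi l_1x_1)\sin(\pi l_2x_2),\quad
\lambda_l=\theta_2(\pi^2|l|^2+\gamma_0),\quad \mu_l=\pi^2|l|^2+\mu_0 .
\]
The noise is $W^Q_t(x)=\sum_l\mu_l^{-\alpha/2}\ee^{-\varkappa\cdot x}\varphi_l(x)w_l(t)$, with independent Brownian motions $w_l$. This is the $Q_2$-model of \cite{TKU}. Their $Q_1$-model is the case $\mu_0=\gamma_0$, with $\sigma$ replaced by $\sigma\theta_2^{-\alpha/2}$. Our results and proofs apply to both.

The unknown parameter $\vartheta=(\alpha,\sigma,\theta_0,\theta_1,\eta_1,\theta_2,\mu_0)$ ranges over $\Xi=[\underline\alpha,\overline\alpha]\times\Xi'$, where $0<\underline\alpha<\overline\alpha<1$. The set $\Xi'$ is compact with nonempty interior, and $\sigma,\theta_2>0$ and $\gamma_0,\mu_0>-2\pi^2$ on it. The initial value $X_0\in L^2(D)$ is deterministic. Writing $z=(t,x)$, the mild solution is
\[
X(z)=\EE X(z)+\ee^{-\varkappa\cdot x}Z(z),\qquad
Z(z)=\sigma\sum_l\mu_l^{-\alpha/2}\varphi_l(x)\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s).
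\]

Let $\delta=1/M$, $m=M^2$, $\Delta=1/N$ and
\[
\GG=\{(i\Delta,j_1\delta,j_2\delta):1\le i\le N,\ 1\le j_1,j_2\le M-1\}.
\]
Limits are taken as $M\to\infty$. The thresholds are $\UU=(u_0+q\mathbb Z)\cap I$. Here $I\ni u_0$ is a fixed interval of length at least one, and $q\in(0,1]$ may depend on $M$. For each $u\in\UU$ we observe
\[
Y_u(z)=\mathbf 1\{X(z)>u\},\qquad z\in\GG_u,
\]
under one of the following designs. The constant $C_0$ is fixed.
\begin{description}
\item[{[D1]}] \textit{Common thresholds.} $1\le N\le C_0m$ and $\GG_u=\GG$ for all $u$. We put $p=1$.
\item[{[D2]}] \textit{Staggered thresholds.} $m/C_0\le N\le C_0m$, $p\in\mathbb N$ with $p\delta\to0$, $I=[-L,L)$, $u_0=-L$ and $q=2L/p^4$. The $p^4$ thresholds are assigned one-to-one to the residue classes of $(i,j_1,j_2)$ modulo $(p^2,p,p)$, and $\GG_u$ is the class of $u$.
\end{description}
Design [D1] is rounding if $I=\mathbb R$. It gives one bit per observation if $q=1$ and $I=(u_0-1,u_0+1)$. Design [D2] always gives one bit per observation. In both designs we write $h_0=p\delta$ and $n=mN/p^4$.

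\section{Estimation of the damping parameter $\alpha$}\label{sec3}
Fix $b\in(0,1/2)$, and let $R=[b,1-b]^2$, $\mathbb W=[1/2,1]\times R$ and $\mathbf e=(1,0)$. For $h=2^jh_0$, define the normalized number of crossings
\[
V(h)=\frac qn\sum_{u\in\UU}\ \sum_{(t,x)\in\GG_u\cap\mathbb W}\bigl|Y_u(t,x+h\mathbf e)-Y_u(t,x-h\mathbf e)\bigr|.
\]
Its order is $h^\alpha$, which suggests the preliminary estimator $\check\alpha=\log_2(V(2h_0)/V(h_0))$.

To remove the bias, choose an integer $K$ with $K\min(\underline\alpha,1-\overline\alpha)>1$. Let $(\mathsf SV)(h)=V(2h)$ and
\begin{equation}\label{Pi}
\Pi_a(y)=\prod_{i,j\ge0,\ i+j<K}\bigl(y-2^{a+2ia+2j(1-a)}\bigr),\qquad
H(a)=(\Pi_a(\mathsf S)V)(h_0).
\end{equation}
We define $\widehat\alpha$ as the zero of $H$ in $[0,1]$ closest to $\check\alpha$, taking the smaller one in case of a tie. We put $\widehat\alpha=\underline\alpha$ if this is undefined.

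Crossings carry information only if they occur. For $\beta>0$, let $\Omega_\beta$ be the event that
\begin{equation}\label{margin}
\min_{x\in R}X_t(x)<u-\beta\quad\text{and}\quad\max_{x\in R}X_t(x)>u+\beta
\end{equation}
for some $u\in\UU$ and some sampling time $t\in[1/2,1]$.

\begin{thm}\label{th1}
Assume [D1] or [D2], and let $r(\alpha)=\sqrt{n/(1+qh_0^{-\alpha})}$. For all $\beta,\epsilon>0$ there is $C<\infty$ such that
\[
\limsup_{M\to\infty}\ \sup_{\vartheta\in\Xi}\PP_\vartheta\bigl(\Omega_\beta\cap\{r(\alpha)|\widehat\alpha-\alpha|>C\}\bigr)\le\epsilon .
\]
\end{thm}

\begin{rmk}\label{rmk1}
\
\begin{itemize}
\item[(i)] For a single threshold, the events $\Omega_\beta$ increase, as $\beta\downarrow0$, to the event that the solution takes values on both sides of the level in $R$ at one of the sampling times in $[1/2,1]$. If that event fails, there is no crossing in the window.
\item[(ii)] The estimator uses neither the values of the thresholds nor $X_0$ nor the other parameters.
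\item[(iii)] For one-bit data, squared and absolute increments coincide. The two-scale formula of \cite{TKU}, that is, the logarithm of the ratio of mean squared increments divided by $\log4$, therefore gives $\check\alpha/2$ when applied to our increments. By the proof of Theorem \ref{th1}, it converges on $\Omega_\beta$ to $\alpha/2$.
\item[(iv)] The estimator uses $K(K+1)/2+1$ scales. We have not tried to minimize this number.
\end{itemize}
\end{rmk}

\section{Lower bounds and minimax rates}\label{sec4}
We now allow arbitrary thresholds and use the whole grid. A deterministic set $\UU_z\subset\mathbb R$ is attached to each $z\in\GG$, and the data are
\[
Y=(\mathbf 1\{X(z)>u\})_{z\in\GG,\,u\in\UU_z}.
\]

\begin{thm}\label{th2}
Let $X_0=0$ and $\epsilon>0$. Let $\vartheta^*\in\Xi$ have damping parameter $\alpha^*$ and volatility $\sigma^*$. Consider one of the following cases.
\begin{itemize}
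\item[(i)] $N\le C_0m$, and all $\UU_z$ equal one set that has at most $2/q$ points in every interval of length one, where $q\in(0,1]$. Put $r^*=\sqrt{mN/(1+qm^{\alpha^*/2})}$.
\item[(ii)] $m/C_0\le N\le C_0m$, and each $\UU_z$ consists of one arbitrary point. Put $r^*=(mN)^{2/(4+\alpha^*)}$.
\end{itemize}
Let $\Xi^*$ be the set of parameters that differ from $\vartheta^*$ only in $(\alpha,\sigma)$ and satisfy $0\le\alpha^*-\alpha\le1/r^*$ and $|\sigma-\sigma^*|\le\epsilon$. There is a constant $C$, independent of the thresholds, such that for all large $M$, all $c\in(0,1)$ and every estimator $\widetilde\alpha=\widetilde\alpha(Y)$,
\[
\inf_{\vartheta\in\Xi^*}\PP_\vartheta\bigl(r^*|\widetilde\alpha-\alpha|\le c\bigr)\le C\sqrt c .
\]
\end{thm}

We call $r$, which may depend on $\alpha$, the minimax rate if
\[
\lim_{C\to\infty}\limsup_{M\to\infty}\inf_{\widetilde\alpha}\sup_{\vartheta\in\Xi}\PP_\vartheta(r|\widetilde\alpha-\alpha|>C)=0,
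\quad
\lim_{c\to0}\liminf_{M\to\infty}\inf_{\widetilde\alpha}\sup_{\vartheta\in\Xi}\PP_\vartheta(r|\widetilde\alpha-\alpha|>c)=1 .
\]

\begin{cor}\label{cor}
Let $X_0=0$.
\begin{itemize}
\item[(i)] Under [D1] with $I=\mathbb R$ and $q\to0$, the minimax rate is $\sqrt{mN/(1+qm^{\alpha/2})}$.
\item[(ii)] Under [D1] with a single fixed threshold, the second relation above holds for $r=\sqrt{m^{1-\alpha/2}N}$. The estimator $\widehat\alpha$ attains this rate on every $\Omega_\beta$, and $\PP_\vartheta(\Omega_\beta)$ is bounded away from zero.
\item[(iii)] Let $m/C_0\le N\le C_0m$, and let the infima also run over all choices of one threshold for each $z\in\GG$. Then the minimax rate is $(mN)^{2/(4+\overline\alpha)}$. It is attained by $\widehat\alpha$ under [D2] with $p\asymp M^{\overline\alpha/(4+\overline\alpha)}$ and $L$ large.
\end{itemize}
\end{cor}

\begin{rmk}
\
\begin{itemize}
\item[(i)] Theorem \ref{th2}(i) covers every common quantizer with $2^B$ cells, on taking $q=2^{-B}$. So $B\ge\alpha\log_2M-O(1)$ bits are necessary for the rate $\sqrt{mN}$ of \cite{TKU}. By Theorem \ref{th1}, they are sufficient on $\Omega_\beta$.
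\item[(ii)] Since $2/(4+\alpha)>(4-\alpha)/8$, staggered thresholds improve the exponent. Independent random thresholds improve it no further, because Theorem \ref{th2} can be applied conditionally on them.
\item[(iii)] For $N=1$ in the $Q_1$-model, the data are one binary image of a field whose covariance differs from a Whittle--Mat\'ern covariance of smoothness $\alpha$ by a smooth kernel. The optimal rate is then $m^{1/2-\alpha/4}$.
\end{itemize}
\end{rmk}

\section{Proofs}\label{sec5}
We use the following notation.
\begin{enumerate}
\item Constants $c,C$ may change from line to line. They are uniform in $M$, $N$, $p$, $q$ and $\vartheta\in\Xi$.
\item $d(z,z')=|t-t'|^{1/2}+|x-x'|$, $\varrho(z)=\min\{\sqrt t,\operatorname{dist}(x,\pd D)\}$ and $R'=[b/2,1-b/2]^2$.
\item $\osc_Bf=\sup_Bf-\inf_Bf$, and $\preceq$ is the order of positive semidefinite kernels.
\end{enumerate}

\subsection{Auxiliary results}
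Let $G_v(x,x')=\sum_l\ee^{-\pi^2|l|^2v}\varphi_l(x)\varphi_l(x')$ and $g_v(y)=(4\pi v)^{-1}\ee^{-|y|^2/4v}$. Put
\[
\omega(s)=s^\alpha\omega_0(s),\qquad
\omega_0(s)=\frac{\sigma^2}{2\theta_2\Gamma(\alpha)}\int_0^1y^{\alpha-1}\ee^{-s(\mu_0y+\gamma_0(1-y))}\dd y .
\]
The function $\omega_0$ is entire, and $|\omega_0(s)|+|\pd_\alpha\omega_0(s)|\le C\ee^{(2\pi^2-c)s}$ for $s\ge0$. The Laplace transform of $\omega$ at $\pi^2|l|^2$ is $\sigma^2\mu_l^{-\alpha}/(2\lambda_l)$. Hence the covariance of $Z$ is
\begin{equation}\label{cov}
\begin{split}
\Sigma(z,z')&=k(|t-t'|;x,x')-k(t+t';x,x'),\\
k(r;x,x')&=\ee^{-\theta_2\gamma_0r}\int_0^\infty G_{\theta_2r+s}(x,x')\,\omega(s)\,\dd s .
\end{split}
\end{equation}

\begin{lem}\label{lem1}
On $[0,2]\times R'\times R'$ we have $k=k^{\mathrm s}(r,x-x')+k^{\mathrm r}(r;x,x')$, where $k^{\mathrm r}$ is smooth with bounded derivatives. With $d=\sqrt r+|y|$, and for every multi-index $\nu$,
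\begin{gather*}
|\pd_y^\nu k^{\mathrm s}(r,y)|\le C_\nu d^{2\alpha-|\nu|},\qquad|\pd_rk^{\mathrm s}(r,y)|\le Cd^{2\alpha-2},\\
k^{\mathrm s}(0,y)=-|y|^{2\alpha}f_1(|y|^2)+|y|^2f_2(|y|^2).
\end{gather*}
Here $f_1,f_2$ are smooth and $f_1(0)\ge c$.
\end{lem}

\begin{proof}
Let $k^{\mathrm s}(r,y)$ be $\ee^{-\theta_2\gamma_0r}\int_0^1g_{\theta_2r+s}(y)\omega(s)\dd s$ minus its value at $(0,0)$. By the method of images, $G_v(x,x')-g_v(x-x')$ has bounded derivatives on $R'\times R'$ for bounded $v$. The derivatives of $G_v$ are $O(\ee^{-2\pi^2v})$ for $v\ge1$. This gives the claim on $k^{\mathrm r}$.

Expand $\omega_0$ in its power series and use, for $a\in\alpha+\mathbb N_0$,
\[
\int_0^1s^{a-1}\ee^{-w/s}\dd s=\Gamma(-a)w^a+\sum_{j\ge0}\frac{(-w)^j}{j!\,(a-j)} .
\]
Since $\Gamma(-\alpha)<0$, this gives the formula for $k^{\mathrm s}(0,y)$.

For $j\ge2$ we have $\int_{\theta_2r}^\infty v^{\alpha-j}\ee^{-c|y|^2/v}\dd v\le Cd^{2\alpha+2-2j}$. This proves the bounds for $\pd_r$ and for $|\nu|\ge2$. It also covers $|\nu|=1$, because $\nabla g_v(y)=-yg_v(y)/(2v)$. The case $\nu=0$ follows by integrating $\pd_rk^{\mathrm s}$.
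\end{proof}

The series for $Z$ gives, with $d=d(z,z')$,
\[
\EE(Z(z)-Z(z'))^2\le C\sum_l|l|^{-2-2\alpha}\min(1,|l|^2d^2)\le Cd^{2\alpha}.
\]
The mean of $X$ is smooth for $t\ge1/4$. By Dudley's entropy bound, the $\alpha/2$-H\"older norm of $X$ for $d$ on $[1/4,1]\times\overline D$ has bounded expectation. Moreover, for every $B\subset[1/4,1]\times\overline D$ of diameter at most $\ell$,
\begin{equation}\label{osc}
\EE(\osc_BX)^2\le C\ell^{2\alpha}.
\end{equation}
If $X_0=0$, then \eqref{osc} holds for $B\subset[0,1]\times\overline D$.

Let $\mathcal V$ be the space of functions $f$ on $[0,1]\times\overline D$ with $f(0,\cdot)=0$ whose odd, $2$-periodic extension in $x_1$ and $x_2$ lies in $H^1([0,1];H^3_{\mathrm{loc}})$. For $0<\tau\le\ell^2\le1$, put
\[
\|f\|_{\ell,\tau}^2=\ell^{-2\alpha}\tau^{-2}\sum_{j\le1,\,|\nu|\le3}\int_0^1\!\!\int_D|(\tau\pd_t)^j(\ell\pd_x)^\nu f|^2\,\dd x\,\dd t .
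\]

\begin{lem}\label{lem2}
Let $f\in\mathcal V$, and let $\Lambda$ be a finite linear combination of point evaluations. Then $\Lambda(f)^2\le C\|f\|_{\ell,\tau}^2\VV\Lambda(Z)$.
\end{lem}

\begin{proof}
The squared Cameron--Martin norm of $f=\sum_l f_l(t)\varphi_l$ is $\sigma^{-2}\sum_l\mu_l^\alpha\int_0^1(f_l'+\lambda_lf_l)^2\dd t$. We have $\mu_l^\alpha\le C\ell^{-2\alpha}(1+\ell^2|l|^2)$ and $\lambda_l\le C\tau^{-1}(1+\ell^2|l|^2)$. By Parseval's identity, this squared norm is at most $C\|f\|_{\ell,\tau}^2$.
\end{proof}

Lemma \ref{lem2} with $\tau=\ell^2$ provides the following functions.
\begin{description}
\item[{[B]}] For $0<\varrho\le\varrho(z)$ there is $\phi$ with $\phi\otimes\phi\preceq\frac12\cov X$ that equals $c\varrho^\alpha$ on $\{d(\cdot,z)\le\varrho/4\}$ and vanishes on $\{d(\cdot,z)\ge\varrho/2\}$. There is also a $\phi$ with the same bound that equals a constant $c>0$ on $[1/4,1]\times R'$. The same holds with $Z$ in place of $X$.
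\end{description}

Suppose that a Gaussian vector $X'$ satisfies $\phi\otimes\phi\preceq\cov X'$. Then it can be written as $X''+\zeta\phi$, where $\zeta$ is standard normal and independent of $X''$. Assume that $\phi$ equals a constant $s\in(0,C]$ on a finite set $B$, and that $\UU$ has at most $2/q$ points in every unit interval. Then $\osc_BX'$ is a function of $X''$. Integrating over $\zeta$ gives, for $y\ge0$,
\begin{equation}\label{sweep}
\EE\Bigl[\#\bigl(\UU\cap[\min_BX'-y,\max_BX'+y]\bigr)\Bigm|X''\Bigr]\le C\,\frac{\osc_BX'+y}{qs}.
\end{equation}

\subsection{Proof of Theorem \ref{th1}}
Let $F_h(z,u)=|Y_u(t,x+h\mathbf e)-Y_u(t,x-h\mathbf e)|$.

\medskip\textbf{Step 1:} We study the probability of two distant crossings. Fix $z,z'\in\mathbb W$ with $d=d(z,z')>0$, levels $u,u'$, and $h,h'$ small compared with $d$. Put
\[
s_1=(h/d)^\alpha,\quad s_2=(h/d)^{1-\alpha},\qquad
f_\pm=\tfrac12\{f(t,x+h\mathbf e)\pm f(t,x-h\mathbf e)\}.
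\]
Primed quantities are defined in the same way from $(z',u',h')$. Let $a(z)=\ee^{\varkappa\cdot x}(u-\EE X(z))$. Then $F_h(z,u)=\mathbf 1\{|Z_+-a_+|<|Z_--a_-|\}$ almost surely.

Let $\mathbf C$ be the covariance matrix of
\[
\bigl(Z_+,\ d^{-\alpha}(Z_+'-Z_+),\ h^{-\alpha}Z_-,\ h'^{-\alpha}Z_-'\bigr),
\]
and let $\phi_{\mathbf C}$ be the corresponding density. We check below that $\mathbf C$ is nonsingular. A change of variables gives
\begin{equation}\label{two}
\EE[F_h(z,u)F_{h'}(z',u')]=(hh')^\alpha d^{-\alpha}\Psi,\qquad
\Psi=\int_{|v|<|w|,\ |v'|<|w'|}\phi_{\mathbf C}(\mathbf y)\,\dd v\,\dd w\,\dd v'\,\dd w',
\end{equation}
where
\[
\mathbf y=\bigl(a_++d^\alpha s_1v,\ \ d^{-\alpha}(a_+'-a_+)+s_1'v'-s_1v,\ \ h^{-\alpha}a_-+w,\ \ h'^{-\alpha}a_-'+w'\bigr).
\]

Write $\rr$ for any smooth function of $(h/d,h'/d)=(s_1s_2,s_1's_2')$ near the origin that is even in each argument and has derivatives bounded uniformly in $z,z'$. By Lemma \ref{lem1}, the term $k^{\mathrm s}(|t-t'|,\cdot)$ of $\Sigma$ contributes as follows:
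\begin{gather*}
\VV Z_+:\ \tfrac12k^{\mathrm s}(0,2h\mathbf e),\qquad \VV Z_-:\ -\tfrac12k^{\mathrm s}(0,2h\mathbf e),\qquad \cov(Z_+,Z_-):\ 0,\\
\cov(Z_+,Z_+'):\ d^{2\alpha}\rr,\qquad \cov(Z_-,Z_+'):\ d^{2\alpha-1}h\,\rr,\qquad \cov(Z_-,Z_-'):\ d^{2\alpha-2}hh'\,\rr .
\end{gather*}
The rest of $\Sigma$ is smooth in $(x,x')$, and its spatial derivatives are Lipschitz in $(t,t')$. Since $|t-t'|\le d^2$, its contribution to a covariance is $\rr$ multiplied by $d$, $h$ or $h'$ for each occurrence of $Z_+'-Z_+$, $Z_-$ or $Z_-'$, respectively. After normalization, for $i,j\in\{1,2\}$,
\begin{gather*}
\mathbf C_{ij}=\rr+s_1^2\rr+s_1'^2\rr,\qquad \mathbf C_{i3}=s_2\rr,\qquad \mathbf C_{i4}=s_2'\rr,\qquad \mathbf C_{34}=s_2s_2'\rr,\\
\mathbf C_{33}=2^{2\alpha-1}f_1(4h^2)+s_2^2\rr,\qquad \mathbf C_{44}=2^{2\alpha-1}f_1(4h'^2)+s_2'^2\rr .
\end{gather*}
Similarly,
\begin{gather*}
a_+=a(z)+(1+|u|)h^2\rr,\qquad h^{-\alpha}a_-=(1+|u|)s_2\rr,\\
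a'(z')-a(z)=\ee^{\varkappa\cdot x'}(u'-u)+O((1+|u|)d).
\end{gather*}
With $h=ds_1s_2$ and $h'=ds_1's_2'$, these formulas define $\mathbf C$ and $\mathbf y$ as smooth functions of four independent variables $\mathbf s=(s_1,s_2,s_1',s_2')$ near $0$.

At $\mathbf s=0$ the matrix $\mathbf C$ is block diagonal. Its upper block is the covariance of $(Z(z),d^{-\alpha}(Z(z')-Z(z)))$. Test a linear combination of these two variables against the constant function of [B], and against a function of [B] of height $cd^\alpha$ at $z'$ that vanishes at $z$. Its variance is then at least $c$ times the square of either coefficient. Hence $c\,\mathrm{Id}\preceq\mathbf C\preceq C\,\mathrm{Id}$ for $|\mathbf s|\le c$.

Put $\mathbf w=(u,d^{-\alpha}(u'-u),w,w')$. At $\mathbf s=0$ we have $|\mathbf y|\ge c|\mathbf w|-C$. On the domain of integration, all $\mathbf s$-derivatives of $\mathbf y$ are $O(1+|\mathbf w|)$. The inequality therefore persists for small $\mathbf s$. Differentiation under the integral sign gives
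\begin{equation}\label{Psi}
|\pd_{\mathbf s}^\nu\Psi|\le C_\nu\exp\{-cu^2-c(u-u')^2d^{-2\alpha}\},\qquad|\mathbf s|\le c .
\end{equation}
Finally, $\Psi$ is even in $s_1$, by the substitution $v\to-v$. It is even in $s_2$, by the substitution $w\to-w$, since the third coordinate of $\mathbf y$ and its covariances with the other coordinates change sign together. The same holds for $s_1'$ and $s_2'$.

\medskip\textbf{Step 2:} We show that, for each fixed $j\ge0$,
\begin{equation}\label{mom}
\EE H(\alpha)^2\le Ch_0^{2\alpha}r(\alpha)^{-2},\qquad
\EE\bigl(V(2^{j+1}h_0)-2^\alpha V(2^jh_0)\bigr)^2=o(h_0^{2\alpha}).
\end{equation}
Divide $\GG$ into cells of $p^2\times p\times p$ consecutive indices. A cell has diameter $O(h_0)$ and contains at most one point of each $\GG_u$. Write $H(\alpha)=n^{-1}\sum_EA_E$, where $A_E$ is $q$ times the sum of $\Pi_\alpha(\mathsf S)F_h(z,u)|_{h=h_0}$ over $u\in\UU$ and $z\in E\cap\GG_u\cap\mathbb W$.

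Let $\bar d$ be the maximum of $h_0$ and the distance between two cells $E,E'$. Let $\alpha_\circ=\min(\alpha,1-\alpha)$. We claim that
\begin{equation}\label{cells}
|\EE[A_EA_{E'}]|\le Ch_0^{2\alpha}(1+q\bar d^{-\alpha})(h_0/\bar d)^{4K\alpha_\circ}.
\end{equation}

Suppose first that $\bar d\ge C_1h_0$ with $C_1$ large, so that Step 1 applies with $d\asymp\bar d$. By \eqref{Pi}, $\Pi_\alpha(\mathsf S)$ annihilates the functions $h\mapsto h^\alpha s_1^{2i}s_2^{2j}$ with $i+j<K$. Apply Taylor's formula to $\Psi$, with a remainder of order $2K$, first in $(s_1,s_2)$ and then in $(s_1',s_2')$. Since $\Psi$ is even in each variable, only the double remainder survives the two filters. By \eqref{two} and \eqref{Psi},
\[
|\EE[A_EA_{E'}]|\le Cq^2h_0^{2\alpha}\bar d^{-\alpha}(h_0/\bar d)^{4K\alpha_\circ}\sum_{u,u'\in\UU}\exp\{-cu^2-c(u-u')^2\bar d^{-2\alpha}\}.
\]
The sum is at most $Cq^{-1}(1+\bar d^\alpha/q)$, which gives \eqref{cells}.

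Now let $\bar d<C_1h_0$. Let $B$ be the set of points used by $A_E$, and let $J$ be the number of thresholds in $[\min_BX,\max_BX]$. Then $|A_E|\le CqJ$ and $qJ\le\osc_BX+q$. Using \eqref{sweep} with the constant function of [B], and then \eqref{osc}, we get
\[
\EE A_E^2\le C\,\EE[(\osc_BX+q)\osc_BX]\le C(h_0^{2\alpha}+qh_0^\alpha).
\]
The Cauchy--Schwarz inequality completes the proof of \eqref{cells}.

There are $O(n)$ cells. Since $N\le C_0m$, at most $Cy^4$ of them lie within distance $yh_0$ of a given cell, for $y\ge1$. As $4K\alpha_\circ>4$, summing \eqref{cells} proves the first part of \eqref{mom}.

The bound \eqref{cells} also holds for $K=1$ and at the base scale $2^jh_0$. In that case its average over pairs of cells is at most
\[
Ch_0^{2\alpha}\int_{[-1,1]^2}(1+|y|^{-\alpha})\min(1,h_0/|y|)^{4\alpha_\circ}\dd y=o(h_0^{2\alpha}).
\]
This proves the second part.

\medskip\textbf{Step 3:} We show that one crossing forces many crossings. Write $h=h_0$ and $F_x=F_h((t,x),u)$. Let $U(t,u)=h^2\sum_xF_x$, where $x$ runs over the points in $R$ of a square lattice of mesh $h$. We claim that for all $\beta,\epsilon>0$ there is $c_1>0$ such that, for small $h$,
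\begin{equation}\label{many}
\PP\bigl(\eqref{margin}\text{ holds and }U(t,u)<c_1h^\alpha\bigr)\le\epsilon,
\end{equation}
uniformly in $t\in[1/2,1]$, in $u$ and in the position of the lattice.

For a small $\ell>0$, write $X_t=X^{\mathrm c}+X^{\mathrm f}$, where $X^{\mathrm c}$ is the deterministic evolution of $X_{t-\ell^2}$ over the time $\ell^2$. The field $X^{\mathrm f}$ is independent of $X^{\mathrm c}$ and has the law of $X_{\ell^2}-\EE X_{\ell^2}$. By Lemma \ref{lem1} and [B], on $R'$,
\begin{equation}\label{fine}
\VV X^{\mathrm f}(x)\asymp\ell^{2\alpha},\qquad|\cov(X^{\mathrm f}(x),X^{\mathrm f}(x'))|\le C\ell^2|x-x'|^{2\alpha-2}.
\end{equation}
By heat kernel smoothing, $\sup|X^{\mathrm c}-X_t|+\ell\sup|\nabla X^{\mathrm c}|$ is at most $C\ell^{\alpha/2}$ times the $\alpha/2$-H\"older norm of $X$. So there is $r_0=r_0(\beta,\epsilon)>0$ such that, for all small $\ell$ and outside an event of probability $\epsilon/2$, condition \eqref{margin} implies the following:
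\begin{quote}
$|\nabla X^{\mathrm c}|\le1/\ell$, and $R$ contains two discs of radius $r_0$ on which $X^{\mathrm c}>u$ and $X^{\mathrm c}<u$, respectively.
\end{quote}
We condition on such an $X^{\mathrm c}$.

Join the discs by $J=\lfloor\ell^{-\alpha}\rfloor$ parallel segments with spacing $r_0/J$. On each segment choose $x_i$ with $X^{\mathrm c}(x_i)=u$. Let $B_i$ be the set of lattice points of $R$ within distance $\ell^{1+\alpha}$ of $x_i$. Then $|X^{\mathrm c}-u|\le\ell^\alpha$ on $B_i$. Define
\[
T=\frac1J\sum_{i=1}^J\frac1{\#B_i}\sum_{x\in B_i}\frac{F_x}{\EE F_x},\qquad\text{so that }\EE T=1 .
\]

Let $h\to0$ with $\ell$ fixed, and take $x\in B_i$, $x'\in B_j$ with $i\ne j$. By Lemma \ref{lem1}, the increments of $X^{\mathrm f}$ at $x$ and $x'$, divided by $h^\alpha$, have limiting variances of order one. They are asymptotically uncorrelated with each other and with the two-point averages of $X^{\mathrm f}$ at $x$ and $x'$. The increments of $X^{\mathrm c}$ are $o(h^\alpha)$. The change of variables used in \eqref{two} therefore gives, uniformly,
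\[
\EE F_x\sim c_xh^\alpha f_x(u-X^{\mathrm c}(x)),\qquad
\EE[F_xF_{x'}]\sim c_xc_{x'}h^{2\alpha}f_{x,x'}(u-X^{\mathrm c}(x),u-X^{\mathrm c}(x')).
\]
Here $c_x\asymp1$, and $f_x$, $f_{x,x'}$ are the one- and two-point densities of $X^{\mathrm f}$. By \eqref{fine}, $\EE F_x\asymp(h/\ell)^\alpha$. The correlation of $X^{\mathrm f}(x)$ and $X^{\mathrm f}(x')$ is $O((\ell J/r_0)^{2-2\alpha})$, and the standardized arguments of the densities are bounded. Thus $\EE[F_xF_{x'}]/(\EE F_x\,\EE F_{x'})$ tends to one as $h\to0$ and then $\ell\to0$.

Next let $x,x'\in B_i$ with $|x-x'|\ge4h$. By [B] we can write $X^{\mathrm f}=X''+\zeta_1\phi_1+\zeta_2\phi_2$ with independent terms. Here $\phi_1=c\ell^\alpha$ at all four points $x\pm h\mathbf e$, $x'\pm h\mathbf e$. The function $\phi_2$ equals $c|x-x'|^\alpha$ at $x'\pm h\mathbf e$ and vanishes at $x\pm h\mathbf e$. Neither increment depends on $\zeta_1,\zeta_2$. Integrating over $\zeta_2$ and then over $\zeta_1$ gives
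\[
\EE[F_xF_{x'}]\le Ch^{2\alpha}\ell^{-\alpha}|x-x'|^{-\alpha}.
\]
For $|x-x'|<4h$ we use $\EE[F_xF_{x'}]\le\EE F_x$. In both cases
\[
\frac{\EE[F_xF_{x'}]}{\EE F_x\,\EE F_{x'}}\le C\Bigl(\frac{\ell}{\max(h,|x-x'|)}\Bigr)^\alpha,
\]
and the average of the right side over $B_i\times B_i$ is $O(\ell^{-\alpha^2})$.

Since $\ell^{-\alpha^2}/J\to0$, we can fix $\ell$ so that $\VV T\le\epsilon/8$ for all small $h$. Then $T\ge1/2$ with probability at least $1-\epsilon/2$. On that event $U(t,u)\ge c_1h^\alpha$, with $c_1$ depending on $\ell$. This proves \eqref{many}.

\medskip\textbf{Step 4:} We conclude. Outside an event of probability $\epsilon$, the H\"older norm of $X$ is bounded by a constant. On the remaining part of $\Omega_\beta$, condition \eqref{margin} holds with margin $\beta/4$ for all times and levels in a neighborhood of fixed size of some pair $(t,u)$. Hence it holds for at least $c_2N/(p^2q)$ of the sampled pairs $(t,u)$, where $c_2=c_2(\beta,\epsilon)$. These pairs lie in a deterministic set of $O(N/(p^2q))$ pairs, because their levels are bounded.

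Apply \eqref{many} with a sufficiently small probability. By Markov's inequality, outside another event of probability $\epsilon$, at least half of these pairs satisfy $U(t,u)\ge c_1h_0^\alpha$. Since $V(h_0)=(qp^2/N)\sum_{(t,u)}U(t,u)$, there is $c_3>0$ such that
\[
\PP\bigl(\Omega_\beta\cap\{V(h_0)<c_3h_0^\alpha\}\bigr)\le2\epsilon
\]
for large $M$.

On $\{V(h_0)\ge c_3h_0^\alpha\}$, the second part of \eqref{mom} shows that $\check\alpha\to\alpha$ in probability. It also shows that $H(a)/V(h_0)\to\Pi_a(2^\alpha)$ in probability, in $C^1([0,1])$. At $a=\alpha$ only the factor $i=j=0$ of $\Pi_a(2^\alpha)$ vanishes. So $|\pd_a\Pi_a(2^\alpha)|\ge c$ on a neighborhood of $\alpha$ of fixed size.

Outside an event of vanishing probability, $H$ therefore has exactly one zero in this neighborhood, and that zero is $\widehat\alpha$. The mean value theorem gives
\[
|\widehat\alpha-\alpha|\le C|H(\alpha)|/(c_3h_0^\alpha).
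\]
The first part of \eqref{mom} and Chebyshev's inequality finish the proof. \qed

\subsection{Proof of Theorem \ref{th2}}
The restriction of $Z$ to $\GG$ is nondegenerate by [B]. For a symmetric kernel $\KK$, let $S_\KK$ be the score at $\varepsilon=0$ of the family $N(0,\Sigma+\varepsilon\KK)$ on $\GG$. Put
\[
\|\KK\|_Y=\bigl(\EE\bigl[\EE[S_\KK\mid Y]^2\bigr]\bigr)^{1/2}.
\]
Then $\|\KK\|_Y^2$ is the Fisher information of $Y$ in the direction $\KK$. Since $S_\KK$ is linear in $\KK$, $\|\cdot\|_Y$ is a seminorm. We can therefore estimate different parts of $\KK$ with different representations of $Z$.

\begin{lem}\label{lem3}
Suppose that on $\GG$ we have $Z=Z'+\sum_vT_v\zeta_v$, with independent centered Gaussian vectors $Z'$ and $\zeta_v\sim N(0,\mathrm{Id})$. Assume that the vectors $T_v\zeta_v$ are supported on disjoint sets. Let $\KK=\sum_vT_vH_vT_v^{\mathsf T}$ with symmetric matrices $H_v$. Let $P_v$ be the conditional probability, given $Z'$, that adding $T_v\zeta_v$ to $Z'$ changes the data. Then
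\[
\|\KK\|_Y^2\le C\sum_v\|H_v\|_{\mathrm{HS}}^2\,\EE P_v^{1/2}
\]
with an absolute constant $C$.
\end{lem}

\begin{proof}
Replacing the covariance of each $\zeta_v$ by $\mathrm{Id}+\varepsilon H_v$ produces the covariance $\Sigma+\varepsilon\KK$. The score of $Y$ is thus $\EE[\sum_vs_v\mid Y]$, where $s_v=\frac12(\zeta_v^{\mathsf T}H_v\zeta_v-\operatorname{tr}H_v)$. Its second moment can only increase if we also condition on $Z'$.

Let $Y_v$ be the data on the support of $T_v\zeta_v$. Given $Z'$, the pairs $(s_v,Y_v)$ are independent, the $s_v$ are centered, and the remaining data are constant. Hence
\[
\|\KK\|_Y^2\le\sum_v\EE\bigl[\EE[s_v\mid Y_v,Z']^2\bigr].
\]
Fix $Z'$, and let $E$ be the event that defines $P_v$. Its complement is an atom of $\sigma(Y_v)$, and $\EE[s_v\mathbf 1_{E^c}]=-\EE[s_v\mathbf 1_E]$. If $P_v\le1/2$, then
\[
\EE\bigl[\EE[s_v\mid Y_v]^2\bigr]\le\EE[s_v^2\mathbf 1_E]+\frac{\EE[s_v\mathbf 1_E]^2}{1-P_v}\le2(\EE s_v^4)^{1/2}P_v^{1/2}.
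\]
If $P_v>1/2$, the final bound holds because the left side is at most $\EE s_v^2$. Finally, $\EE s_v^4\le C\|H_v\|_{\mathrm{HS}}^4$.
\end{proof}

Let $\ell_*=\delta$ in case (i) and $\ell_*=\delta^{4/(4+\alpha^*)}$ in case (ii). We move along the curve
\[
\sigma^2=(\sigma^*)^2\ell_*^{2(\alpha^*-\alpha)},\qquad\alpha^*-1/r^*\le\alpha\le\alpha^* .
\]
Since $r^*\ge cM^{1/2}$, we have $\delta^{\alpha-\alpha^*}\to1$ uniformly. So the curve lies in $\Xi^*$ for large $M$, and $\alpha$ may be replaced by $\alpha^*$ in the exponents of scales between $\delta$ and $1$. A dot denotes the derivative along the curve. We shall prove that
\begin{equation}\label{info}
\|\dot\Sigma\|_Y\le Cr^* .
\end{equation}

\medskip\textbf{Step 1:} We decompose $\dot\Sigma$ by spatial and temporal scale. It is given by \eqref{cov} with $\dot\omega$ in place of $\omega$, and
\[
|\dot\omega(s)|\le Cs^\alpha(1+|\log(s/\ell_*^2)|)\ee^{(2\pi^2-c)s}.
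\]
Let $(\varpi_\ell)$, $\ell=1,\frac12,\frac14,\dots$, be a smooth dyadic partition of unity on $(0,\infty)$. The support of $\varpi_\ell$ lies in $[\ell^2/4,4\ell^2]$ for $\ell<1$, and in $[1/4,\infty)$ for $\ell=1$. Inserting $\varpi_\ell(\theta_2r+s)$ in the integral for $\dot k$ gives $\dot k=\sum_\ell\dot k_\ell$.

Put $L_\ell=1+|\log(\ell/\ell_*)|$. For $x,x'\in\overline D$ and $r\in[0,2]$, the method of images gives
\begin{equation}\label{kl}
|\pd_r^j\pd_x^\nu\pd_{x'}^{\nu'}\dot k_\ell|\le CL_\ell\,\ell^{2\alpha-2j-|\nu|-|\nu'|}\,\ee^{-c|x-x'|^2/\ell^2}\,\mathbf 1\{r\le C\ell^2\}.
\end{equation}

The absolute value in \eqref{cov} requires a second decomposition. Choose a smooth even $\psi$ with $0\le\psi(t)\le|t|$ and $\psi(t)=|t|$ for $|t|\ge1$. Put $\psi_\tau(t)=\tau\psi(t/\tau)$ and
\[
\KK^{(\tau)}_\ell(z,z')=\dot k_\ell(\psi_\tau(t-t');x,x')-\dot k_\ell(\psi_\tau(t+t');x,x').
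\]
For $\tau\le\Delta$, this kernel agrees on $\GG$ with the $\ell$-th part of $\dot\Sigma$. For $\ell\ge\delta$, let $\tau$ run through $\ell^2,\ell^2/2,\dots$, stopping at the first value not exceeding $\Delta$. Define
\[
\KK_{\ell,\ell^2}=\KK_\ell^{(\ell^2)},\qquad\KK_{\ell,\tau}=\KK_\ell^{(\tau)}-\KK_\ell^{(2\tau)}\quad(\tau<\ell^2).
\]
These kernels are symmetric, vanish at $t=0$, and have smooth odd periodic extensions in space. Put $A=\tau^{1/2}\ell^{\alpha-1}$. For $j,j'\le1$ and $|\nu|,|\nu'|\le3$, \eqref{kl} gives
\begin{equation}\label{Klt}
|(\tau\pd_t)^j(\tau\pd_{t'})^{j'}(\ell\pd_x)^\nu(\ell\pd_{x'})^{\nu'}\KK_{\ell,\tau}|\le CL_\ell A^2\ee^{-c|x-x'|^2/\ell^2}\mathbf 1\{|t-t'|\le C\tau\}.
\end{equation}

By \eqref{kl}, the scales $\ell<\delta$ add up on $\GG$ to a matrix with entries bounded by
\[
CL_\delta\delta^{2\alpha}\ee^{-c|x-x'|^2/\delta^2}\mathbf 1\{|t-t'|\le C\delta^2\}.
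\]
Interpolate this matrix with smooth functions that have disjoint supports of size $c\delta^2\times c\delta\times c\delta$ around the grid points. This is possible because $\Delta\ge\delta^2/C_0$. Add the resulting kernel to $\KK_{\ell,\ell^2}$ for the smallest $\ell\ge\delta$. Then \eqref{Klt} still holds, and on $\GG$
\begin{equation}\label{dec}
\dot\Sigma=\sum_{\ell\ge\delta}\sum_\tau\KK_{\ell,\tau}.
\end{equation}

\medskip\textbf{Step 2:} We estimate one term of \eqref{dec}. Take an even $\chi\in C_c^\infty((-1,1))$ whose integer translates sum to one. For $v\in\mathbb Z^3$, define on $[0,1]\times\overline D$
\[
\chi_v(z)=\chi(t/\tau-v_0)\,\chi(x_1/\ell-v_1)\,\chi(x_2/\ell-v_2).
\]
Let $B_v$ be the box on which all three arguments lie in $(-1,1)$. Since $1/\ell$ is an integer, $\chi_v$ has a smooth even periodic extension in space. Multiplication by $\chi_v$ therefore preserves $\mathcal V$. Write
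\[
\KK_{\ell,\tau}=\sum_{w\in\mathbb Z^3}\sum_v\KK^{v,w},\qquad
\KK^{v,w}=\tfrac12(\chi_v\otimes\chi_{v+w}+\chi_{v+w}\otimes\chi_v)\KK_{\ell,\tau}.
\]
We discard the terms for which one of the two boxes misses $\GG$.

Fix $w$, and let $v$ run over one residue class modulo $(|w|_\infty+3)\mathbb Z^3$. The sets $B_v\cup B_{v+w}$ are then disjoint. Let $\mathcal V_v$ be the subspace of $(\mathcal V,\|\cdot\|_{\ell,\tau})$ of functions vanishing outside $B_v\cup B_{v+w}$. These subspaces are orthogonal, because the norm is local. By \eqref{Klt}, $\KK^{v,w}$ belongs to $\mathcal V_v\otimes\mathcal V_v$ and has norm at most $CL_\ell\ee^{-c|w|^2}$.

Choose an orthonormal basis $(f_{v,i})_i$ of $\mathcal V_v$ in which only finitely many elements are nonzero on $\GG$. Put $T_v\zeta_v=c_4\sum_i\zeta_{v,i}f_{v,i}$ on $\GG$. For a small constant $c_4$, orthogonality and Lemma \ref{lem2} give $\sum_vT_vT_v^{\mathsf T}\preceq\Sigma/2$. So Lemma \ref{lem3} applies to $\sum_v\KK^{v,w}$, with
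\[
\|H_v\|_{\mathrm{HS}}\le CL_\ell\ee^{-c|w|^2},\qquad\Sigma/2\preceq\cov Z'\preceq\Sigma .
\]

By the Sobolev embedding on rescaled boxes, every $f$ with $\|f\|_{\ell,\tau}\le1$ satisfies
\[
|f|\le CA,\qquad|f(z)-f(z')|^2\le CA^2\bigl(|t-t'|/\tau+|x-x'|^2/\ell^2\bigr).
\]
The same bounds hold for the standard deviation of $T_v\zeta_v$ and for the variances of its increments. Dudley's bound and Gaussian concentration yield $\PP(\max|T_v\zeta_v|>yA)\le C\ee^{-cy^2}$. Put $X'=\ee^{-\varkappa\cdot x}Z'$. The data change only if some value of $X'$ is moved across a threshold. Hence
\[
\EE P_v^{1/2}\le C(E_{B_v}+E_{B_{v+w}}),\qquad
E_B=\EE\exp\Bigl\{-\frac c{A^2}\min_{z\in B\cap\GG}\operatorname{dist}(X'(z),\UU_z)^2\Bigr\}\le1 .
\]

In case (i), take any $z\in B\cap\GG$. If $\varrho(z)\ge C\ell$, then [B] provides a function $\phi$ that equals $c\varrho(z)^\alpha$ on $B$ and satisfies $\phi\otimes\phi\preceq\cov X'$. By Jensen's inequality and \eqref{osc},
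\[
\EE\osc_{B\cap\GG}X'\le\EE\osc_BX\le C\ell^\alpha .
\]
Since $A\le\ell^\alpha$, \eqref{sweep} shows that the minimal distance in $E_B$ is at most $yA$ with probability at most $C(1+y)\ell^\alpha/(q\varrho(z)^\alpha)$. Therefore
\[
E_B\le C\ell^\alpha q^{-1}\varrho(z)^{-\alpha}.
\]
This bound is trivially true if $\varrho(z)<C\ell$.

In case (ii), [B] gives $\VV X'(z)\ge c\varrho(z)^{2\alpha}$. A union bound yields
\[
E_B\le CA\sum_{z\in B\cap\GG}\varrho(z)^{-\alpha}.
\]

A box that meets $\GG$ contains a number of grid points of order $(\ell/\delta)^2\max(1,\tau/\Delta)$. Every grid point lies in at most eight boxes. Since $\alpha<1$, we also have $\sum_{z\in\GG}\varrho(z)^{-\alpha}\le CmN$. We sum the bounds for $E_B$ over the boxes, after averaging over $z\in B\cap\GG$ in case (i). We then use the triangle inequality over $w$ and over the $(|w|_\infty+3)^3$ residue classes. The factor $\ee^{-c|w|^2}$ makes this last sum converge. We obtain
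\begin{equation}\label{piece}
\|\KK_{\ell,\tau}\|_Y^2\le CL_\ell^2\times
\begin{cases}
\ell^{-2}\min(N,\tau^{-1})\min(1,\ell^\alpha/q)&\text{in case (i)},\\
\min(\ell^{-2}\tau^{-1},\ \delta^{-4}\tau^{1/2}\ell^{\alpha-1})&\text{in case (ii)}.
\end{cases}
\end{equation}

\medskip\textbf{Step 3:} We sum over the scales. In case (i), the square roots of $\min(N,\tau^{-1})$ sum over $\tau$ to $O(\sqrt N)$. By \eqref{dec} and \eqref{piece},
\[
\|\dot\Sigma\|_Y\le C\sqrt{mN\min(1,\delta^\alpha/q)}\,\sum_{\ell\ge\delta}L_\ell(\delta/\ell)^{1-\alpha/2}\le Cr^* .
\]

In case (ii) we have $\delta^4\asymp\ell_*^{4+\alpha}$. For $\ell\le\ell_*$, the second entry of the minimum gives
\[
\sum_\tau\|\KK_{\ell,\tau}\|_Y\le CL_\ell\,\delta^{-2}\ell^{\alpha/2}\le CL_\ell\,\ell_*^{-2}(\ell/\ell_*)^{\alpha/2}.
\]
For $\ell>\ell_*$, we use that the sum of $\min(a_1\tau^{-1},a_2\tau^{1/2})^{1/2}$ over all dyadic $\tau$ is at most $Ca_1^{1/6}a_2^{1/3}$. This gives
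\[
\sum_\tau\|\KK_{\ell,\tau}\|_Y\le CL_\ell\,\delta^{-4/3}\ell^{(\alpha-2)/3}\le CL_\ell\,\ell_*^{-2}(\ell_*/\ell)^{(2-\alpha)/3}.
\]
Both bounds are summable over $\ell$, and $\ell_*^{-2}\asymp r^*$. This proves \eqref{info}.

\medskip\textbf{Step 4:} By \eqref{info} and the Cauchy--Schwarz inequality, the laws of $Y$ at two points $\alpha,\alpha'$ of the curve are within total variation distance $Cr^*|\alpha-\alpha'|$.

We may assume that the number $c$ in the theorem is at most $1/9$. Put $J=\lceil c^{-1/2}\rceil$, and consider the points $\alpha_i=\alpha^*-3ic/r^*$, $0\le i<J$, of the curve. The events $\{r^*|\widetilde\alpha-\alpha_i|\le c\}$ are disjoint. One of them thus has probability at most $1/J$ under $\vartheta^*$. Under its own parameter, it has probability at most $1/J+CJc\le C\sqrt c$. \qed

\subsection{Proof of Corollary \ref{cor}}
For the lower bounds, apply Theorem \ref{th2} with $\alpha^*=\overline\alpha$ and with the other parameters in the interior of $\Xi'$. For small $\epsilon$ and large $M$ we have $\Xi^*\subset\Xi$. On $\Xi^*$, the stated rates are of the order of $r^*$.

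For the upper bounds, fix two distinct points $x,x'\in R$. By [B], the vector $(X_1(x),X_1(x'))$ is uniformly nondegenerate, and its mean and covariance are bounded. This gives the lower bound for $\PP_\vartheta(\Omega_\beta)$ in (ii).

It also shows that, with probability at least $1-\epsilon$, both coordinates lie in $(-L,L)$ and differ by more than $4\beta$, provided that $L$ is large and $\beta$ is small. In (i) and (iii) we have $q\to0$, so this event implies $\Omega_\beta$ for large $M$.

It remains to evaluate the rate in Theorem \ref{th1}. Under [D1] it equals $\sqrt{mN/(1+qm^{\alpha/2})}$. Under [D2] with the stated $p$, we have $h_0\asymp\delta^{4/(4+\overline\alpha)}$, $q\asymp h_0^{\overline\alpha}$ and $n\asymp h_0^{-4}$. Hence $r(\alpha)\asymp h_0^{-2}\asymp(mN)^{2/(4+\overline\alpha)}$ for every $\alpha\le\overline\alpha$. \qed

\end{document}
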